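\documentclass[11pt]{article}

\usepackage{palatino}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\transpose}{\mathrm{T}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\Norm}[1]{\Bigl\lVert #1 \Bigr\rVert}

\title{\bf An analysis of quantum coin-flipping protocols \\ using transcripts}
\author{Claude}
\date{Autonomous unpublished manuscript}

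\begin{document}
\maketitle

\begin{abstract}
In coin-flipping, two parties who distrust each other exchange messages in order to produce a common random bit. Nayak, Sikora, and Tun\c{c}el (2014) studied a family of quantum protocols for this task that are based on \emph{bit-commitment}. Their central theorem expresses each optimal cheating probability as the maximum of a weighted sum of classical fidelities over a polytope. They obtained it by successively simplifying a semidefinite program.

We give a short proof that uses no semidefinite programs, density matrices, or purifications. We expand the state of the dishonest player over the possible transcripts. The squared lengths of the terms form a point of the polytope, the triangle inequality bounds the success probability by the objective value at that point, and a player who stores the transcript attains the bound.

The same authors deduced a lower bound of $0.2487$ on the bias of four-round qubit protocols in the family. We improve this to the optimal value $1/4$, for messages of any dimension. This proves the four-round case of their conjecture.
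\end{abstract}

\tableofcontents

\section{Introduction}

The best attack on a quantum two-party protocol is in general the solution of a semidefinite program (SDP). For some protocols it is also the solution of a much smaller problem whose variables are classical probabilities. We show how to reach the smaller problem directly for one such family of \emph{coin-flipping} protocols.

\subsection{Quantum coin-flipping}

In the coin-flipping problem of Blum~\cite{Blu81}, Alice and Bob communicate, and then each outputs a bit or aborts. Honest players must obtain the same uniformly random bit. A (strong) coin-flipping protocol has \emph{bias} at most $\epsilon$ if no dishonest player can make an honest one output a chosen bit with probability above $1/2+\epsilon$.

Against computationally unbounded players, classical protocols have bias $1/2$. Aharonov, Ta-Shma, Vazirani, and Yao~\cite{ATVY00} showed that quantum protocols can do better. Ambainis~\cite{Amb01}, and Spekkens and Rudolph~\cite{SR01}, reached bias $1/4$ in three rounds, and Ambainis proved this optimal for a class of three-round protocols. Kitaev~\cite{Kit03} described cheating by SDPs and used them to bound the bias of every protocol from below by $1/\sqrt2-1/2\approx0.207$. Chailloux and Kerenidis~\cite{CK09} showed that this value can be approached.

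\subsection{Protocols based on bit-commitment}

Nayak and Shor~\cite{NS03} considered protocols in which each player commits to a random bit, the commitments are opened and checked, and the outcome is the XOR of the two bits. Nayak, Sikora, and Tun\c{c}el~\cite{NST14} searched for good protocols of this kind, with commitment states of the form used by Mochon~\cite{Moc05}. Their work rests on a pair of \emph{reduced problems}~\cite[Theorems~4.4 and~4.6]{NST14}, one for each player, which give the optimal cheating probabilities exactly (see also Sikora's thesis~\cite{Sik12}).

The derivation in~\cite[Appendices~A and~B]{NST14} has several stages. It establishes Kitaev's SDP, dephases an optimal solution, and checks round by round that the result is feasible. It factors a rank-one matrix out of every block to get a second SDP, and then restricts that SDP to diagonal entries. The reduced problems are derived again in the sequel~\cite[Appendix~D]{NST15}, which also starts from the cheating SDPs.

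From the reduced problems, the authors deduced that four-round protocols with qubit commitments have bias at least $0.2487$~\cite[Section~8.5]{NST14}. They conjectured a lower bound of $1/4$ for the whole family~\cite[Conjecture~1.1]{NST14}, and later showed that no member attains Kitaev's bound~\cite{NST15}.

\subsection{The results}

Our main contribution is a direct derivation of both reduced problems (Theorems~\ref{thm-bob} and~\ref{thm-alice}), for all numbers of rounds, all message dimensions, and all distributions. It uses two elementary facts. First, an isometry splits a vector into pieces whose squared lengths add up to the original one. These identities are the equations that define the cheating polytopes. Second, the amplitude for passing the final check is a sum with one term for each possible commitment message. The triangle inequality applied to this sum gives the fidelity. We never need to bring a strategy into a normal form, so the dephasing and factoring stages disappear along with the SDPs.

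Expanding a state over transcripts is a standard device in communication complexity, due to Yao~\cite{Yao93} and Kremer~\cite{Kre95}. The equations for the squared lengths are those of the sequence form in game theory~\cite{KMS94}. The second fact is a vector form of~\cite[Lemma~B.1]{NST14}, and we include its brief proof. What is new is that these two facts suffice.

We then prove that every four-round protocol in the family has bias at least $1/4$ (Theorem~\ref{thm-four}). This contains the bound $0.2487$, needs no assumption on the dimension, and is tight. To our knowledge it was previously supported only by numerical evidence. We do not settle the conjecture for six or more rounds.

\paragraph{Organization of the paper.}
Section~\ref{sect:background} fixes notation and Section~\ref{sect:protocols} defines the protocols. Section~\ref{sect:reduced} states and derives the reduced problems. Section~\ref{sect:four} obtains the four-round bound from two cheating strategies, which are analyzed in Appendix~\ref{app:strategies}. Section~\ref{sect:conclusions} has closing remarks.

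\section{Background and notation}\label{sect:background}

\subsection{Linear algebra}

For a finite set $Z$, we write $\C^Z$, $\R_+^Z$, and $\Prob^Z$ for the complex, nonnegative, and probability vectors indexed by $Z$. The standard basis vectors are $e_z$, and $e_Z$ is the all-ones vector. The adjoint of $v$ is $v^*$ and its Euclidean norm is $\norm{v}$. The map $\tr_Z$ sums a vector over its $Z$ index. The \emph{fidelity} of $p,q\in\R_+^Z$ is
\[
\rF(p,q) := \Bigl(\sum_{z\in Z}\sqrt{p_z q_z}\Bigr)^2 .
\]

\subsection{Quantum information}

A register $Z$ has state space $\C^Z$, and we reorder tensor factors freely. If a measurement containing the projection $\Pi$ is applied to a unit vector $v$, the corresponding outcome has probability $\norm{\Pi v}^2$. Every quantum operation can be implemented by an isometry followed by discarding a register~\cite{NC00}. A dishonest player loses nothing by keeping that register. We therefore model each move of such a player by an isometry from the player's private memory and the incoming message to the outgoing message and a new memory. The memory may be arbitrarily large.

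\subsection{Convex analysis}

The following case of the minimax theorem is needed only for the four-round bound.

\begin{proposition}[\cite{Sio58}]\label{prop-minimax}
Let $K$ and $R$ be nonempty convex subsets of Euclidean spaces, with $K$ compact. If $\Phi:K\times R\to\R$ is continuous, concave in its first argument, and convex in its second, then $\sup_{k}\inf_{r}\Phi(k,r)=\inf_{r}\max_{k}\Phi(k,r)$.
\end{proposition}

\section{A family of coin-flipping protocols}\label{sect:protocols}

We recall the family from~\cite[Section~3.3]{NST14}. Fix finite sets $A=A_1\times\dots\times A_n$ and $B=B_1\times\dots\times B_n$, with copies $A'$ and $B'$, and let $A_0,A_0',B_0,B_0'$ be copies of $\zo$. Distributions $\alpha_0,\alpha_1\in\Prob^A$ and $\beta_0,\beta_1\in\Prob^B$ determine the commitment states
\[
\psi_a := \sum_{x\in A}\sqrt{\alpha_{a,x}}\;e_x\otimes e_x\in\C^{A\times A'},
\qquad
\phi_b := \sum_{y\in B}\sqrt{\beta_{b,y}}\;e_y\otimes e_y\in\C^{B\times B'} .
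\]

\begin{definition}[Protocol based on bit-commitment]\label{def-protocol}
The protocol with parameters $(\alpha_0,\alpha_1,\beta_0,\beta_1)$ has $2n+2$ rounds.
\begin{itemize}
\item Alice starts with $\frac{1}{\sqrt2}\sum_a e_a\otimes e_a\otimes\psi_a$ in registers $A_0,A_0',A,A'$. Bob starts with $\frac{1}{\sqrt2}\sum_b e_b\otimes e_b\otimes\phi_b$ in registers $B_0,B_0',B,B'$.
\item They commit by sending each other $A_1,B_1,\dots,A_n,B_n$, in this order.
\item Alice opens by sending $A_0'$ and $A'$. Then Bob opens by sending $B_0'$ and $B'$.
\item Alice measures $A_0,B_0',B,B'$ and Bob measures $B_0,A_0',A,A'$. Their projections for the output $c\in\zo$ are
\begin{align*}
\Pi_{\rA,c} &:= \sum_{a\in\zo} e_ae_a^*\otimes e_{a\oplus c}e_{a\oplus c}^*\otimes\phi_{a\oplus c}\phi_{a\oplus c}^* ,\\
\Pi_{\rB,c} &:= \sum_{a\in\zo} e_{a\oplus c}e_{a\oplus c}^*\otimes e_ae_a^*\otimes\psi_a\psi_a^* .
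\end{align*}
A player who obtains neither output aborts.
\end{itemize}
\end{definition}

\begin{definition}[Bias]
Let $P_{\rB,c}^*$ be the supremum, over the strategies of a dishonest Bob, of the probability that honest Alice outputs $c$. Define $P_{\rA,c}^*$ likewise for a dishonest Alice. The \emph{bias} is the largest of these four numbers minus $1/2$.
\end{definition}

\section{Cheating strategies as points of a polytope}\label{sect:reduced}

In this section, we state the two theorems of Nayak, Sikora, and Tun\c{c}el and then prove them from the definition of the protocol.

\subsection{The reduced problems}

\begin{definition}
\emph{Bob's cheating polytope} $\calP_\rB$ consists of the tuples $(p_1,\dots,p_n)$, where $p_j\in\R_+^{A_1\times B_1\times\dots\times A_j\times B_j}$, with
\[
\tr_{B_1}(p_1)=e_{A_1},\qquad \tr_{B_j}(p_j)=p_{j-1}\otimes e_{A_j}\quad(2\le j\le n).
\]
\end{definition}

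\begin{theorem}[Bob's reduced problem~\cite{NST14}]\label{thm-bob}
For $c\in\zo$,
\[
P_{\rB,c}^*=\max\Bigl\{\half\sum_{a\in\zo}\rF(q_a,\beta_{a\oplus c}) : (p_1,\dots,p_n)\in\calP_\rB\Bigr\},
\]
where $q_a:=(\alpha_a\otimes\id_B)^\transpose p_n$, that is, $q_{a,y}=\sum_{x\in A}\alpha_{a,x}\,p_n(x,y)$.
\end{theorem}

\begin{definition}
\emph{Alice's cheating polytope} $\calP_\rA$ consists of the tuples $(s_1,\dots,s_n,s)$, where $s_j\in\R_+^{A_1\times B_1\times\dots\times B_{j-1}\times A_j}$ and $s\in\R_+^{A_0'\times A\times B}$, with
\[
\tr_{A_1}(s_1)=1,\qquad \tr_{A_j}(s_j)=s_{j-1}\otimes e_{B_{j-1}}\quad(2\le j\le n),\qquad \tr_{A_0'}(s)=s_n\otimes e_{B_n}.
\]
\end{definition}

\begin{theorem}[Alice's reduced problem~\cite{NST14}]\label{thm-alice}
For $c\in\zo$,
\[
P_{\rA,c}^*=\max\Bigl\{\half\sum_{a\in\zo}\sum_{y\in B}\beta_{a\oplus c,y}\,\rF(s^{(a,y)},\alpha_a) : (s_1,\dots,s_n,s)\in\calP_\rA\Bigr\},
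\]
where $s^{(a,y)}\in\R_+^A$ has entries $s_{a,x,y}$.
\end{theorem}

Both maxima exist, since the objectives are continuous and the polytopes are compact.

\subsection{Derivation of the reduced problems}

\paragraph{Technical lemmas.}
Consider a player who, in moves $j=1,\dots,m$, receives a register $I_j$ and returns a register $O_j$. A strategy is a sequence of isometries
\[
V_j:\calK_{j-1}\otimes\C^{I_j}\to\C^{O_j}\otimes\calK_j,\qquad \calK_0=\C .
\]
A \emph{transcript} of $j$ moves is a string $h=i_1o_1\cdots i_jo_j$ with $i_l\in I_l$ and $o_l\in O_l$. We attach a vector $v_h\in\calK_j$ to each transcript by expanding the replies in the standard basis:
\begin{equation}\label{eq-expand}
v_\emptyset:=1,\qquad V_j(v_h\otimes e_i)=\sum_{o\in O_j}e_o\otimes v_{hio} .
\end{equation}
Here $h$ has $j-1$ moves and $i\in I_j$. Iterating~\eqref{eq-expand}, the $m$ moves together act as the linear map
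\begin{equation}\label{eq-total}
e_{i_1}\otimes\dots\otimes e_{i_m}\;\longmapsto\;\sum_{o_1,\dots,o_m}e_{o_1}\otimes\dots\otimes e_{o_m}\otimes v_{i_1o_1\cdots i_mo_m}.
\end{equation}

\begin{lemma}\label{lem-lengths}
For every strategy, the numbers $p(h):=\norm{v_h}^2$ satisfy
\begin{equation}\label{eq-flow}
p(\emptyset)=1,\qquad \sum_{o}p(hio)=p(h)\quad\text{for all $h$ and $i$}.
\end{equation}
Conversely, for every nonnegative solution $p$ of~\eqref{eq-flow} there is a strategy with $v_h=\sqrt{p(h)}\,e_h$, in which the basis of $\calK_j$ is indexed by the transcripts of $j$ moves.
\end{lemma}

\begin{proof}
Taking squared norms in~\eqref{eq-expand} gives~\eqref{eq-flow}. For the converse, put
\[
V_j(e_h\otimes e_i):=\sum_{o\in O_j}\sqrt{p(hio)/p(h)}\;e_o\otimes e_{hio},
\]
reading the ratio as $1/|O_j|$ if $p(h)=0$. These are unit vectors with disjoint supports, so $V_j$ is an isometry, and $v_h=\sqrt{p(h)}\,e_h$ satisfies~\eqref{eq-expand}.
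\end{proof}

\begin{lemma}\label{lem-test}
Let $\gamma\in\Prob^Z$ and $\chi=\sum_z\sqrt{\gamma_z}\,e_z\otimes e_z$. If the vectors $w_z\in\C^Z\otimes\calK$ have squared norms $q_z$, then
\[
\Norm{(\chi^*\otimes\id)\sum_{z\in Z}e_z\otimes w_z}^2\le\rF(q,\gamma).
\]
Equality holds if $w_z=\sqrt{q_z}\,e_z\otimes\xi$ for a unit vector $\xi$ that does not depend on $z$.
\end{lemma}

\begin{proof}
The vector on the left is $\sum_z\sqrt{\gamma_z}\,(e_z^*\otimes\id)w_z$. Its $z$th term has norm at most $\sqrt{\gamma_zq_z}$, and equals $\sqrt{\gamma_zq_z}\,\xi$ in the stated case.
\end{proof}

\paragraph{Cheating Bob.}

\begin{proof}[Proof of Theorem~\ref{thm-bob}]
Bob's first $n$ moves have $I_j=A_j$ and $O_j=B_j$. For these moves, \eqref{eq-flow} is the system that defines $\calP_\rB$. By Lemma~\ref{lem-lengths}, any strategy thus gives a point of $\calP_\rB$ with $p_n(x,y)=\norm{v_{x,y}}^2$, where $(x,y)$ stands for the transcript $x_1y_1\cdots x_ny_n$.

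Once Alice has opened, she holds only $A_0$ and $B$. By~\eqref{eq-total}, the joint state is then
\[
\frac{1}{\sqrt2}\sum_{a,y}e_a\otimes e_y\otimes w_{a,y},
\qquad\text{where}\qquad
w_{a,y}:=\sum_x\sqrt{\alpha_{a,x}}\;e_a\otimes e_x\otimes v_{x,y}
\]
lies in Bob's space $\C^{A_0'\times A'}\otimes\calK_n$. The terms of $w_{a,y}$ are orthogonal, so $\norm{w_{a,y}}^2=q_{a,y}$. Bob's last move is an isometry $U$ from this space to some $\C^{B'}\otimes\C^{B_0'}\otimes\calK$. Alice outputs $c$ with probability
\begin{equation}\label{eq-bob}
\half\sum_a\Norm{(\phi_{a\oplus c}^*\otimes e_{a\oplus c}^*\otimes\id)\sum_y e_y\otimes Uw_{a,y}}^2
\;\le\;\half\sum_a\rF(q_a,\beta_{a\oplus c}),
\end{equation}
by Lemma~\ref{lem-test} and because applying $e_{a\oplus c}^*$ cannot increase a norm.

Conversely, given a point of $\calP_\rB$, let Bob begin with the strategy from Lemma~\ref{lem-lengths}. His memory then records $y$, so the vectors $w_{a,y}$ are pairwise orthogonal. Fix a unit vector $\xi$ in a large enough space $\calK$. The vectors $\sqrt{q_{a,y}}\,e_y\otimes e_{a\oplus c}\otimes\xi$ are also pairwise orthogonal and have the same norms, so some isometry $U$ maps the first family to the second. With this $U$, equality holds in~\eqref{eq-bob}.
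\end{proof}

\paragraph{Cheating Alice.}

\begin{proof}[Proof of Theorem~\ref{thm-alice}]
Alice makes $n+1$ moves. Her first input is trivial (a one-element set), and the others are $B_1,\dots,B_n$. We take her replies to be $A_1,\dots,A_n,A_0'$, and count the register $A'$ that she also hands over as a factor of her last memory $\calK_{n+1}=\C^{A'}\otimes\calK$. Now~\eqref{eq-flow} is the system that defines $\calP_\rA$. By Lemma~\ref{lem-lengths}, any strategy gives a point of $\calP_\rA$ with $s_{a,x,y}=\norm{v_{a,x,y}}^2$, where $(a,x,y)$ stands for the transcript $x_1y_1\cdots x_ny_na$.

Bob does not measure the registers in his last message, so we may ignore that round. By~\eqref{eq-total}, the state of $B_0,B_0',B',A_0',A$, and $\calK_{n+1}$ before it is
\[
\sum_{b,y,a}\sqrt{\beta_{b,y}/2}\;\,e_b\otimes e_b\otimes e_y\otimes e_a\otimes\sum_x e_x\otimes v_{a,x,y}.
\]
The projection $\Pi_{\rB,c}$ keeps the terms with $b=a\oplus c$, and they remain orthogonal for distinct $(a,y)$. By Lemma~\ref{lem-test}, Bob outputs $c$ with probability
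\begin{equation}\label{eq-alice}
\half\sum_{a,y}\beta_{a\oplus c,y}\Norm{(\psi_a^*\otimes\id)\sum_x e_x\otimes v_{a,x,y}}^2
\;\le\;\half\sum_{a,y}\beta_{a\oplus c,y}\,\rF(s^{(a,y)},\alpha_a).
\end{equation}

Conversely, given a point of $\calP_\rA$, let Alice use the strategy from Lemma~\ref{lem-lengths} and hand over her record of $x$ as $A'$. Then $v_{a,x,y}=\sqrt{s_{a,x,y}}\;e_x\otimes e_{a,y}$, so equality holds in~\eqref{eq-alice}.
\end{proof}

\section{A tight bound for four-round protocols}\label{sect:four}

In this section, $n=1$ and the sets $A$ and $B$ are arbitrary. We measure how well the two commitments hide their bits by
\[
f:=\sum_{x\in A}\sqrt{\alpha_{0,x}\,\alpha_{1,x}}
\qquad\text{and}\qquad
g:=\sum_{y\in B}\min\{\beta_{0,y},\beta_{1,y}\} .
\]
Both numbers lie in $[0,1]$. One strategy for each player is enough.

\begin{lemma}\label{lem-strategies}
In a four-round protocol, for each $c\in\zo$,
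\begin{align}
P_{\rA,c}^* &\ge \half\,(1+f-g), \label{eq-A}\\
P_{\rB,c}^* &\ge 1-\half\max_{0\le\kappa\le1}\bigl(f\kappa-g\kappa^2\bigr). \label{eq-B}
\end{align}
\end{lemma}

Alice commits with the state halfway between $\psi_0$ and $\psi_1$, and opens according to her best guess of $b$. This strategy is from~\cite[Theorem~2.2]{NS03}, and is called the three-round strategy in~\cite{NST14}. Bob either guesses $a$ from Alice's first message or \emph{abstains}. When he abstains, he draws his message from the common part of $\beta_0$ and $\beta_1$. We prove Lemma~\ref{lem-strategies} in Appendix~\ref{app:strategies}.

\begin{theorem}\label{thm-four}
Every four-round protocol as in Definition~\ref{def-protocol} satisfies
\[
(1-P_{\rA,c}^*)(1-P_{\rB,c}^*)\le\frac{1}{16}\qquad\text{for } c\in\zo .
\]
In particular, its bias is at least $1/4$.
\end{theorem}

\begin{proof}
Let $D:=1-f+g$, and let $\kappa$ attain the maximum in~\eqref{eq-B}. By Lemma~\ref{lem-strategies}, we have $2(1-P_{\rA,c}^*)\le D$ and
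\[
2(1-P_{\rB,c}^*)\le f\kappa-g\kappa^2=\kappa(1-D\kappa)-(1-f)\kappa(1-\kappa)\le\kappa(1-D\kappa).
\]
Hence $4(1-P_{\rA,c}^*)(1-P_{\rB,c}^*)\le D\kappa(1-D\kappa)\le1/4$.
\end{proof}

The bound is attained by the four-round form of the protocol of~\cite{Amb01,SR01} given in~\cite[Section~7]{NST14}:
\[
\alpha_0=\tfrac12[1,0,1]^\transpose,\quad \alpha_1=\tfrac12[0,1,1]^\transpose,\quad \beta_0=[1,0]^\transpose,\quad \beta_1=[0,1]^\transpose .
\]
Indeed, Bob's objective is at most $\half\sum_x\max_a\alpha_{a,x}=3/4$. Since $s^{(a,y)}\le s_1$ entrywise, Alice's is at most $\half\sum_a\rF(s_1,\alpha_a)$. This is at most half the largest eigenvalue of the Gram matrix of the entrywise square roots of $\alpha_0$ and $\alpha_1$, namely $(1+f)/2=3/4$.

\section{Conclusions}\label{sect:conclusions}

We derived the reduced problems of Nayak, Sikora, and Tun\c{c}el by keeping track of one length for each transcript. The derivation also explains why the two objectives differ. When Alice is tested, she has had no access to Bob's copy of $y$, so the average over $y$ stays outside the fidelity. Bob receives Alice's copy of $x$ before he opens, so the average over $x$ moves inside.

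We also showed that the least bias of a four-round protocol in the family is exactly $1/4$. Whether the same holds for six or more rounds remains open. Our strategy for Bob does not extend as it stands, because he reads all of Alice's commitment before sending any of his own.

\appendix

\section{Developing the four-round strategies}\label{app:strategies}

We prove Lemma~\ref{lem-strategies}. Exchanging $\beta_0$ and $\beta_1$ exchanges the two values of $c$ in the reduced problems and preserves $f$ and $g$, so we take $c=0$.

\paragraph{Cheating Alice.}
Let $s_1\in\Prob^A$ have entries $(\sqrt{\alpha_{0,x}}+\sqrt{\alpha_{1,x}})^2/(2+2f)$. Then $\rF(s_1,\alpha_a)=(1+f)/2$ for both $a$. For each $y$, put $s^{(a,y)}=s_1$ for one value of $a$ that maximizes $\beta_{a,y}$, and $s^{(a,y)}=0$ for the other. Since $\sum_y\max_a\beta_{a,y}=2-g$, Theorem~\ref{thm-alice} gives
\[
P_{\rA,0}^*\ge\frac{(2-g)(1+f)}{4}=\frac{1+f-g}{2}+\frac{g(1-f)}{4},
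\]
which implies~\eqref{eq-A}. \qed

\paragraph{Cheating Bob.}
We turn Bob's problem into a hypothesis test with a reject option~\cite{Cho70}, and estimate its value by a bound of Bhattacharyya type (compare~\cite{HR70}).

Split off the entrywise minimum of $\beta_0$ and $\beta_1$ to write
\[
\beta_a=(1-g)\,\omega_a+g\,\omega_\bot\qquad\text{with}\quad\omega_0,\omega_1,\omega_\bot\in\Prob^B .
\]
For each $x\in A$, Bob chooses $k_x\in\Prob^{\{0,1,\bot\}}$ and uses $p_1(x,\cdot):=\sum_z k_{x,z}\,\omega_z$. This is a point of $\calP_\rB$. Given $a$, he guesses correctly with probability $u_a:=\sum_x\alpha_{a,x}k_{x,a}$ and abstains with probability $d_a:=\sum_x\alpha_{a,x}k_{x,\bot}$. We have $q_a\ge u_a\omega_a+d_a\omega_\bot$ entrywise, so the Cauchy--Schwarz inequality gives
\[
\sqrt{q_{a,y}\,\beta_{a,y}}\ge\sqrt{(1-g)u_a}\;\omega_{a,y}+\sqrt{g\,d_a}\;\omega_{\bot,y}.
\]
Summing over $y$ and squaring,
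\[
\rF(q_a,\beta_a)\ge\Bigl(\sqrt{(1-g)u_a}+\sqrt{g\,d_a}\Bigr)^2=\inf_{r_a>0}\lambda_a\,(u_a+r_ad_a),
\qquad \lambda_a:=1-g+\frac{g}{r_a}.
\]
The equality follows from $\inf_{t>0}(Mt+N/t)=2\sqrt{MN}$ for $M,N\ge0$. (It is a two-point case of Alberti's formula~\cite{Alb83}, which also appears in~\cite{NST15}.)

The function $\half\sum_a\lambda_a(u_a+r_ad_a)$ is linear in $k$ and convex in $(r_0,r_1)$. Applying Theorem~\ref{thm-bob} and Proposition~\ref{prop-minimax}, and maximizing over each $k_x$ separately, we obtain
\[
P_{\rB,0}^*\ge\inf_{r_0,r_1>0}W,
\qquad
W:=\half\sum_{x\in A}\max\{L_{0,x},\;L_{1,x},\;r_0L_{0,x}+r_1L_{1,x}\},
\]
where $L_{a,x}:=\lambda_a\alpha_{a,x}$. For $r_a\ge1$, the entry $L_{a,x}$ can be dropped from the maximum, and $r_a\lambda_a=(1-g)r_a+g$ is nondecreasing in $r_a$. So $W$ is nondecreasing in $r_a$ on $[1,\infty)$, and we may assume $r_0,r_1\le1$. Put
\[
\rho:=\frac{r_0+r_1}{2},\qquad T:=(1-g)\rho+g,\qquad \kappa:=\sqrt{\min\{1,\,2-2\rho\}}\in[0,1].
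\]

We bound $W$ in two ways. Taking the third entry for every $x$ gives $W\ge T$. Next, the maximum at $x$ equals $L_{0,x}+L_{1,x}-\mu_x$, where
\[
\mu_x:=\min\{L_{1,x},\;L_{0,x},\;(1-r_0)L_{0,x}+(1-r_1)L_{1,x}\}\ge0 .
\]
We have $\mu_x^2\le L_{0,x}L_{1,x}$, and also
\[
\mu_x^2\le(1-r_0)L_{0,x}\,\mu_x+(1-r_1)L_{1,x}\,\mu_x\le(2-2\rho)\,L_{0,x}L_{1,x}.
\]
Thus $\mu_x\le\kappa\sqrt{L_{0,x}L_{1,x}}$. Summing over $x$, then using the arithmetic--geometric mean inequality and the convexity of $t\mapsto1/t$, we get
\[
W\ge\frac{\lambda_0+\lambda_1}{2}-\frac{f\kappa}{2}\sqrt{\lambda_0\lambda_1}
\ge\Bigl(1-\frac{f\kappa}{2}\Bigr)\frac{\lambda_0+\lambda_1}{2}
\ge\Bigl(1-\frac{f\kappa}{2}\Bigr)\frac{T}{\rho}.
\]
Since $T=\rho+g(1-\rho)$, the two bounds combine to give
\[
W=\rho\,\frac{W}{T}+g(1-\rho)\,\frac{W}{T}\ge1-\frac{f\kappa}{2}+g(1-\rho)\ge1-\frac{f\kappa-g\kappa^2}{2}.
\]
This proves~\eqref{eq-B}. \qed

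\end{document}
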